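# Near-Optimal Bargaining Sequences for Cooperative Wi-Fi Deployment: Structure and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order in which a mobile network operator (MNO) should negotiate with $N$ venue owners (VOs) in the one-to-many Nash bargaining model of Yu, Cheung, and Huang. Their structural theorem sorts the VOs into three types and leaves $N_2!$ candidate sequences, where the number $N_2$ of type 2 VOs can equal $N$. We prove that, to obtain a $1-\varepsilon$ fraction of the optimal payoff, the MNO needs to order only $K$ *key* VOs. With one or two time periods, $K$ depends only on $\varepsilon$. With $T\ge3$ periods, it also depends on $T$ and on the largest peak-to-trough ratio $\rho$ of a venue's nonzero traffic, and neither dependence can be removed. The result holds for all increasing concave offloading benefits and all costs. It yields a polynomial-time approximation scheme for $T\le2$, and for any fixed $T$ and $\rho$. We also show that exact sequencing is NP-hard for $T=1$, and that no efficient approximation scheme exists for $T=2$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

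## 1 Introduction

### 1.1 Motivation

An MNO that installs Wi-Fi in public venues has to negotiate with their owners. Every agreement lowers the value of later hotspots, and every VO still waiting gives the MNO an outside option. The MNO's payoff therefore depends on the bargaining sequence.

Yu, Cheung, and Huang [1] modeled this interaction as sequential Nash bargaining. They distinguished VOs whose hotspots never reduce the social welfare (type 1), always reduce it (type 3), or may do either (type 2). Their main theorem states that some optimal sequence takes the types in the order 1, 2, 3, and that the order within types 1 and 3 is irrelevant. It gives no information on the order within type 2, so their algorithm tries all $N_2!$ permutations.

### 1.2 Our Work

We address two questions: (i) *How many type 2 VOs have to be ordered with care?* (ii) *Can the MNO find a good order in polynomial time?* An exactly optimal sequence may require all of them to be ordered (Example 1). We show that this changes once the MNO gives up an arbitrarily small fraction of its payoff.

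Our contributions are as follows.

- *A structural property for type 2 VOs* (Theorem 1). There is a list of at most $K$ type 2 VOs such that every sequence that starts with the type 1 VOs and then this list is $(1-\varepsilon)$-optimal. The number $K$ depends only on $\varepsilon$ if $T\le2$, and only on $\varepsilon$, $T$, and $\rho$ otherwise. The number of candidates falls from $N_2!$ to at most $(N_2+1)^K$.
- *An approximation scheme* (Theorem 2). When these parameters are fixed, a $(1-\varepsilon)$-optimal sequence can be computed in polynomial time.
- *Limits of the structural property* (Theorem 3). For $T=3$, no bound on $K$ is independent of $\rho$. For $\rho=1$, none is independent of $T$.
- *Limits of computation* (Theorem 4). Exact sequencing is NP-hard for $T=1$. For $T=2$, the exponent of the running time must depend on $\varepsilon$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

Our bound on $K$ is doubly exponential in a polynomial of $1/\varepsilon$. The algorithm establishes polynomial-time approximability and is not meant for practical use.

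### 1.3 Literature Review

#### 1.3.1 One-to-Many Bargaining

Gao *et al.* [2] and Moresi *et al.* [3] studied models without cooperation costs, where the buyer's payoff is independent of the sequence. Münster and Reisinger [4] related the optimal sequence to the agents' bargaining strengths. The closest work is [1], which also solves the case where the VOs are totally ordered by traffic and net benefit together. To our knowledge, neither an approximation scheme nor a hardness result was known for its sequencing problem.

#### 1.3.2 Ordering in Stochastic Optimization

For the selection of a single random value, Agrawal *et al.* [5] proved that optimal ordering is NP-hard. Segev and Singla [6] and Liu *et al.* [7] gave approximation schemes, the latter by separating a few large variables from many small ones. Chakraborty *et al.* [8] gave schemes for selling identical units.

Bhalgat *et al.* [9], Li and Yuan [10], and Fu *et al.* [11] approximated adaptive policies by policies with a bounded number of blocks. These results choose the next item adaptively, and they enlarge the knapsack capacity or require a value space of constant size. Our MNO commits to one sequence, its objective has terms of both signs, and it may face several hard capacities that cannot be enlarged.

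We borrow the truncation of decision trees and the grouping of small items from [9]–[11]. Running a policy on imaginary outcomes is familiar from adaptivity-gap proofs such as [12], and replacing items by smaller ones follows the grouping idea of [13]. Our two-period reduction uses complementary sizes as in [14].

Section 2 gives the model. Sections 3 and 4 treat exogenous and endogenous sequences, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 System Model

We use the model of [1]. There are $N$ VOs and $T$ time periods. VO $n$ has an offloading vector $X_n=(X_n^1,\dots,X_n^T)\ge0$ and a net benefit $Q_n\in\mathbb R$, which includes the deployment cost. The offloading benefit $f_t$ of period $t$ is increasing and concave, with $f_t(0)=0$. We may take $f_t$ to be continuous, since replacing it by its chord below the smallest positive $X_n^t$ changes no payoff.

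For any quantity indexed by VOs, its value on a set is the sum over the members. We call $X(S)$ the *load* of $S$, compare vectors coordinatewise, and write $S+n$ for $S\cup\{n\}$. The social welfare of deploying at $S$ is
$$\Psi(S)=F(X(S))+Q(S),\qquad F(x)=\sum_t f_t(x^t).$$
By concavity, $\Psi$ is submodular. Let $\Psi^*=\max_S\Psi(S)$.

**Definition 1** ([1]). VO $n$ is of *type 1* if $Q_n\ge0$, of *type 3* if $\Psi(\{n\})<0$, and of *type 2* otherwise.

**Definition 2.** The *peak-to-trough ratio* $\rho$ is the smallest number $\rho\ge1$ such that $X_n^t\le\rho X_n^{t'}$ whenever $X_n^{t'}>0$. We set $\sigma=1$ if $T\le2$, and $\sigma=\ln\ln(16\rho)$ if $T\ge3$.

Every instance has a finite $\rho$. The definition allows periods without traffic, and it places no restriction on the relative sizes of different VOs.

## 3 One-to-Many Bargaining with Exogenous Sequence

Fix a sequence $l=(l_1,\dots,l_N)$. By [1, Lemma 1], after adding $Q(S)$ to the functions used there, the MNO's payoff is $U^l=W_0(\emptyset)$, where
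$$W_N=\Psi,\qquad W_{k-1}(S)=\tfrac12W_k(S)+\tfrac12\max\{W_k(S),\,W_k(S+l_k)\}.\tag{1}$$

We read (1) as the Bellman equation of a *coin game*. The VOs come up in the order $l$, and a *policy* either skips or *tries* each one. A tried VO *joins* if its independent fair coin shows heads. The reward is the welfare of the final set. This extends the coin-flip formula of [1, Theorem 3], which covers instances with only type 1 VOs.

Call a set *good* if all its subsets have nonnegative welfare.

**Proposition 1.** *For every sequence $l$:*

1. *$U^l$ is the maximum expected reward over all policies, including randomized ones;*
2. *some deterministic optimal policy always ends with a good set;*
3. *$\Psi^*/2\le U^l\le\Psi^*$.*

## 4 One-to-Many Bargaining with Endogenous Sequence

### 4.1 Optimal Sequencing Problem

The MNO seeks $U^*=\max_lU^l$. We use two results of [1, Propositions 4 and 5]:

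- **(P1)** Exchanging a type 1 VO with its immediate predecessor does not decrease $U^l$.
- **(P2)** Exchanging a type 3 VO with its immediate predecessor does not change $U^l$.

**Example 1.** Let $T=1$. Suppose that any two VOs together have negative welfare, and that the singletons have distinct positive welfares. Appendix G shows how to build such an instance with only type 2 VOs.

The decreasing order collects the best VO with heads on every outcome. In any other order, some VO $j$ precedes a better VO $i$, and no policy is optimal both when only $j$ has heads and when only $i$ and $j$ do. Hence the optimal sequence is unique.

### 4.2 Structural Property

Our main theorem shows that all but a bounded number of positions are nearly irrelevant.

**Theorem 1.** *Let $0<\varepsilon<1$. There is a number $K$, depending only on $\varepsilon$, $T$, and $\sigma$, with*
$$\log_2K\le(2T\sigma/\varepsilon)^{O(T^2/\varepsilon^2)},$$
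*for which the following holds. Every instance has an ordered list $\kappa$ of at most $K$ type 2 VOs such that $U^l\ge(1-\varepsilon)U^*$ for every sequence $l$ that consists of*

1. *the type 1 VOs, in any order, followed by*
2. *the list $\kappa$, followed by*
3. *all remaining VOs, in any order.*

*In particular, $K$ depends only on $\varepsilon$ when $T\le2$.*

In this language, the main theorem of [1] gives a list of length $N_2$ with $\varepsilon=0$. Theorem 1 bounds the length independently of $N$, the functions $f_t$, and the net benefits.

The proof imitates an optimal policy. Real coins are used for the few tries that have a large effect, and imaginary coins for the rest. Once the imaginary coins are fixed, only boundedly many VOs can influence the policy's course, and these become the key VOs.

The difficulty is that $\Psi^*$ may be a tiny difference between a large benefit and a large cost. An arbitrarily small excess of load can then destroy the whole payoff. We therefore keep the real load below the imaginary load on every outcome, and show that doing so costs little.

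### 4.3 Key VO Bargaining Sequencing Algorithm

Evaluating (1) directly takes exponential time even for one sequence, so we score the candidates with rounded loads. Let
$$\Delta_n(x)=F(x+X_n)-F(x)+Q_n.$$
Let $\mathrm{up}(\cdot)$ round each coordinate up to $\lceil\log_2(N/\eta)\rceil+1$ significant binary digits, where $\eta$ is the constant in (2) below.

**Algorithm 1: Key VO Bargaining Sequencing (KVBS)**

*Phase 1: Construct the candidates.* For every ordered list $\kappa$ of at most $K$ distinct VOs, form the sequence $l$ that starts with $\kappa$ and continues in index order.

*Phase 2: Score each candidate.* For every $B\subseteq\kappa$, set $V_N=0$. For $j=N,\dots,|\kappa|+1$ and $n=l_j$, compute on all reachable $y$
$$V_{j-1}(y)=\tfrac12V_j(y)+\tfrac12\max\{V_j(y),\ \Delta_n(X(B)+y)+V_j(\mathrm{up}(y+X_n))\}.$$
Run (1) over the steps of $\kappa$, with $\Psi(B)+V_{|\kappa|}(0)$ in place of $W_{|\kappa|}(B)$. The result is the score.

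*Phase 3: Select.* Return a candidate with the highest score.

**Theorem 2.** *KVBS returns a sequence $l$ and a score $V$ with $(1-\varepsilon)U^*\le V\le U^l$. It uses $(4N)^K(2NT/\varepsilon)^{O(T)}$ arithmetic operations and evaluations of the $f_t$. For fixed $\varepsilon$, this is polynomial in $N$ when $T\le2$, and when $T$ and $\rho$ are fixed.*

## 5 Limits of Sequencing

### 5.1 Number of Key VOs

The distinction between two and three periods in Theorem 1 is unavoidable.

**Theorem 3.** *Let $\varepsilon=1/10$. There are instances with arbitrarily large $N$ in which every list with the property of Theorem 1 has length $N^{\Omega(1)}$. They can be chosen with either*

1. *$T=3$ and $\ln\rho=O(N\ln N)$, or*
2. *$\rho=1$ and $T\le N^2$.*

For $T=3$ and $\varepsilon=1/10$, the worst-case list length thus lies between $(\ln\rho)^{\Omega(1)}$ and $\exp((\ln\ln\rho)^{O(1)})$ as $\rho$ grows.

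### 5.2 Computational Complexity

**Theorem 4.** *The following hold even if each $f_t$ has two linear pieces.*

1. *For $T=1$, finding an optimal sequence is NP-hard.*
2. *For $T=2$, no algorithm finds a $(1-\varepsilon)$-optimal sequence in time polynomial in the input size and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$. None does so in time $\varphi(\varepsilon)\cdot\mathrm{poly}(\text{input size})$ for a computable $\varphi$, unless $\mathrm{FPT}=\mathrm W[1]$.*

## 6 Conclusion

We showed that near-optimal sequencing requires ordering only a bounded number of VOs, for arbitrary instances with at most two periods and for instances with bounded $T$ and $\rho$. For two periods, the problem has a polynomial-time approximation scheme and, unless $\mathrm{FPT}=\mathrm W[1]$, no efficient one. We leave open the true dependence of $K$ on $\varepsilon$, and whether a fully polynomial scheme exists for one period.

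## Appendix A: Proof of Proposition 1

Part 1 follows from (1) by backward induction.

For part 2, backward induction and submodularity give
$$W_k(S+n)-W_k(S)\le\Psi(S+n)-\Psi(S)\qquad\text{for }S+n\subseteq\{l_1,\dots,l_k\}.$$
Consider the optimal policy that tries $l_k$ only when $W_k(S+l_k)>W_k(S)$. Every VO that joins has positive marginal welfare at that time. Its marginal welfare over any subset of its predecessors is at least as large, so the final set is good.

For part 3, the upper bound is clear. For the lower bound, try exactly the members of a maximizer of $\Psi$. Their marginal welfares along $l$ sum to $\Psi^*$. Each joins with probability $1/2$, and by submodularity it then contributes at least that marginal. ∎

## Appendix B: Preliminary Lemmas I

If $\Psi^*=0$, all payoffs and scores are zero and Theorems 1 and 2 are trivial. In Appendices B–F we therefore scale so that $\Psi^*=1$. Then $U^*\ge1/2$, and good sets have welfare in $[0,1]$.

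With $c$ a sufficiently large absolute constant, set
$$\begin{gathered}\gamma=\frac{\varepsilon}{12},\quad m=\Big\lceil\frac{4T}{\gamma}\Big\rceil,\quad M=3mT,\quad J=\Big\lceil\frac{4M}{\gamma}\Big\rceil,\quad\eta=\frac{\gamma}{102MT},\\ \Lambda=\lceil c\,\sigma J^2\eta^{-8}\rceil,\quad d=\lceil2M\Lambda^J/\gamma\rceil,\quad K=2^d.\end{gathered}\tag{2}$$
Since $J=O(T^2/\varepsilon^2)$, this $K$ satisfies the bound in Theorem 1.

We first remove the cancellation between benefits and costs.

**Lemma 1.** *There are numbers $\beta_t>0$ and $\lambda_t$ such that $g_t(x)=f_t(x)-\lambda_tx$ and $q_n=Q_n+\sum_t\lambda_tX_n^t$ satisfy:*

1. *$g_t\le4$ everywhere, $g_t\ge0$ on $[0,2\beta_t]$, and $g_t$ attains its maximum in that interval;*
2. *every good set has load at most $2\beta$ after at most $T$ members are deleted;*
3. *every set $S$ with load at most $2\beta$ has $q^+(S)\le1$, where $q_n^+=\max\{q_n,0\}$.*

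With $G(x)=\sum_tg_t(x^t)$, we have $\Psi(S)=G(X(S))+q(S)$.

*Proof.* Let $\beta_t$ be the maximum of $\min\{X^t(A),X^t(A')\}$ over disjoint $A,A'$ whose union is good. For such a pair,
$$\Psi(A)+\Psi(A')-\Psi(A\cup A')\le2.$$
The left side is a sum over periods of terms $f_t(a)+f_t(a')-f_t(a+a')$. Each term is nonnegative and nondecreasing in $a$ and $a'$. Hence $2f_t(\beta_t)-f_t(2\beta_t)\le2$. If the maximum is zero, we instead take a small $\beta_t>0$ that satisfies this inequality.

Set $\lambda_t=(f_t(2\beta_t)-f_t(\beta_t))/\beta_t$. Then $g_t(0)=0$ and $g_t(\beta_t)=g_t(2\beta_t)\in[0,2]$. By concavity, $g_t\ge0$ on $[0,2\beta_t]$ and $g_t\le g_t(\beta_t)$ outside $[\beta_t,2\beta_t]$. Inside that interval, $g_t(x)\le(x/\beta_t)g_t(\beta_t)\le4$. This proves part 1.

For part 2, sort the period-$t$ loads of a good set as $x_1\ge x_2\ge\cdots$. Splitting by parity gives $x_2+x_4+\cdots\le\beta_t$, and so $x_2+x_3+\cdots\le2\beta_t$. Delete a largest member for each period.

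For part 3, let $S_+$ consist of the members with $q_n>0$. Part 1 gives $q(S_+)\le\Psi(S_+)\le1$. ∎

Let $h_t(x)=\max_{0\le y\le x}g_t(y)$. This function is concave and nondecreasing, takes values in $[0,4]$, and is constant beyond $2\beta_t$. Moreover,
$$g_t(x)-g_t(x')\le h_t(x)-h_t(x')\qquad\text{for }x'\le x.\tag{3}$$

Choose at most $m$ positive *thresholds* for period $t$, the largest being $2\beta_t$. We choose them so that $h_t$ rises by at most $4/m$ from zero to the first threshold and between consecutive ones.

The *stage* of a load vector records which thresholds it has reached. There are at most $(m+1)^T$ stages, and the stage changes at most $mT$ times during a game. In stage $p$, let $u_t$ be the smallest threshold of period $t$ not yet reached, or $2\beta_t$ if all have been reached. Define
$$s_n^p=\sum_t\frac{X_n^t}{u_t},\qquad w_n^p=q_n^++s_n^p,\qquad v_n^p=q_n+4s_n^p\le4w_n^p.$$
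We call $w_n^p$ the *weight*. A try is evaluated in the stage just before it, and we omit $p$ when it is clear.

**Lemma 2.** *Suppose a policy always ends with a good set. Then $\sum\min\{1,w_n\}\le M$ over the VOs that join. The expectation of the same sum over all tries is at most $2M$.*

*Proof.* The VOs deleted in Lemma 1(2) contribute at most $T$. For the others, we use
$$\min\{1,w_n\}\le q_n^++\sum_t\min\{1,X_n^t/u_t\}.$$
The terms $q_n^+$ sum to at most 1.

Fix $t$ and a threshold $u<2\beta_t$. Among the VOs that join while $u_t=u$, all but the last have total load below $u$, so these VOs contribute at most 2. Those that join while $u_t=2\beta_t$ contribute at most 1. The total is at most $T+1+T(2m-1)\le M$.

The second claim holds because each weight is determined before the corresponding coin is seen. ∎

The next lemma bounds the loss from reduced loads by a linear expression.

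**Lemma 3.** *Partition the final set $S$ of a game into a set $B$ and sets $A_p$, where the members of $A_p$ were tried in stage $p$. Let $S'$ be a disjoint union of $B$ and sets $A'_p$ with $X(A'_p)\le X(A_p)$. If $X(S')\le\hat x\le X(S)$, then*
$$\Psi(S)-G(\hat x)-q(S')\le\gamma+\sum_p\big(v^p(A_p)-v^p(A'_p)\big).$$

*Proof.* Fix $t$, and write $x=X^t(S)$ and $x'=X^t(S')$. By (3) and monotonicity, $g_t(x)-g_t(\hat x^t)\le h_t(x)-h_t(x')$. Let $u$ be the largest threshold reached by $x$, or zero if there is none. Then $h_t(x)\le h_t(u)+4/m$.

Suppose $u>0$. Let $D$ be the sum of $X^t(A_p)-X^t(A'_p)$ over the stages in which $u$ has not been reached. The VOs that join $S$ from these stages have total load at least $u$, so $x'\ge u-D$. Concavity gives $h_t(x')\ge h_t(u)-4D/u$, and $u_t\le u$ in all these stages.

Thus, whether or not $u>0$,
$$g_t(x)-g_t(\hat x^t)\le\frac4m+4\sum_p\frac{X^t(A_p)-X^t(A'_p)}{u_t},$$
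where $u_t$ is taken in stage $p$. Sum over $t$ and add $q(S)-q(S')$. ∎

## Appendix C: Preliminary Lemmas II

This appendix treats $T\ne2$. Appendix D gives the changes for $T=2$.

**The base policy.** Take an optimal sequence $l^*$ and a policy as in Proposition 1(2). By Lemma 2, there is an $i\in\{0,\dots,J-1\}$ for which the tries with weight in $(\Lambda^{-i-1},\Lambda^{-i}]$ have expected total weight at most $2M/J\le\gamma/2$. Put $\delta=\Lambda^{-i}$ and $\delta'=\delta/\Lambda$.

In a given stage, a VO is *heavy* if $w_n>\delta$, *light* if $w_n\le\delta'$, and *medium* otherwise. Stop the policy after its $d$-th heavy try. The expected number of heavy tries is at most $2M/\delta$, so this happens with probability at most $\gamma$. The resulting *base policy* has expected reward at least $U^*-\gamma$.

Divide its tries into *rounds*. A round ends after a heavy try, after a change of stage, or when its light tries reach total weight $\delta$. Each round lies in one stage, and its light tries have total weight at most $2\delta$. By Lemma 2, the expected number of rounds is at most
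$$1+mT+2M/\delta\le3M/\delta.\tag{4}$$

**The reference run.** Give each VO a *real* coin and an independent *imaginary* coin. The *reference run* executes the base policy on $l^*$. It reads the real coin on heavy tries and the imaginary coin on all other tries. It has the same distribution as an ordinary run, and we write $S$ for its final set.

Fix all imaginary coins. The reference run is then a binary decision tree with at most $d$ levels of heavy tries. The VOs that label these tries, listed in the order of $l^*$, form the *key list*. It has fewer than $K$ members.

Fix any rule that completes each key list to a sequence beginning with that list. We play the real game on this sequence.

**The real policy.** This policy knows the imaginary coins. It tries every VO that the reference run tries as heavy. It skips those tried as medium and those not tried.

For a round, let $P$ be the set of VOs tried as light. Let $A\subseteq P$ be those that join in the reference run, and let $a=X(A)$. The real policy tries $n\in P$ if it passes three tests:

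- **(a)** $X_n^t\le a^tw_n/(\eta\delta)$ for every $t$;
- **(b)** an independent private test, passed with probability $1-5\eta$;
- **(c)** $X_n$ plus the load of the members of $P$ that have already really joined is at most $(1-\eta)a$.

This policy can be implemented. When a key VO comes up, the outcomes of all earlier heavy tries are known. They determine the reference run up to its next heavy try, and hence determine the current $P$ and $A$. When any other VO comes up, the whole reference run is known.

Let $S'$ be the real final set. Let $B$ contain the heavy VOs that join, and let $A_p$ and $A'_p$ contain the other members of $S$ and $S'$ that come from stage $p$. All members of $B$ are key VOs, and test (c) gives
$$X(A'_p)\le(1-\eta)X(A_p).\tag{5}$$

**Lemma 4.** *Condition on the reference run before a round, and fix $t$. Let $\phi_\theta(n)=\min\{w_n,\theta X_n^t\}$. With probability at least $1-\eta$,*
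$$\phi_\theta(P)\le2\phi_\theta(A)+4\eta^2\delta\qquad\text{for all }\theta\ge0.$$

*Proof.* We construct a finite set $\Theta$ containing zero. For $\theta\ge0$, let $\theta'$ denote the largest element of $\Theta$ that is at most $\theta$.

Call a light VO *dense* if $q_n\ge2s_n$. Let $D$ be the set of all dense VOs in the current stage, whether tried or not. We claim that $q(D)\le1$. Otherwise, a minimal subset with $q>1$ has $q\le2$ and hence $s\le1$. Its load is at most $2\beta$, contradicting Lemma 1(3).

Therefore $w(D)\le2$. The function $\theta\mapsto\phi_\theta(D)$ is continuous and nondecreasing. Put into $\Theta$ the first point at which it attains each multiple of $\eta^2\delta$. Then
$$\phi_\theta(P\cap D)-\phi_{\theta'}(P\cap D)\le\eta^2\delta.$$

Next take a light VO that is not dense and has $X_n^t>0$. It satisfies $s_n\le w_n<3s_n$. If $t'$ maximizes $X_n^{t'}/u_{t'}$, then
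$$\frac1{\rho u_{t'}}\le\frac{w_n}{X_n^t}\le\frac{3T\rho}{u_{t'}}.$$
For each $t'$, add to $\Theta$ a geometric progression with ratio $1+\eta^2$. It starts at $\eta^2/(\rho u_{t'})$ and ends once it exceeds $3T\rho/u_{t'}$. Below its range, $\phi_\theta(n)\le\eta^2w_n$. Within its range, $\theta\le(1+\eta^2)\theta'$. Above it, $\phi_\theta(n)=\phi_{\theta'}(n)$.

In all cases $\phi_\theta(n)-\phi_{\theta'}(n)\le\eta^2w_n$. Since $w(P)\le2\delta$, we obtain
$$\phi_\theta(P)-\phi_{\theta'}(P)\le3\eta^2\delta,\qquad\ln|\Theta|=O(J\ln\Lambda+\sigma).\tag{6}$$
For $T=1$, the size bound uses $\rho=1$.

For fixed $\theta'$, the difference $\phi_{\theta'}(P)-2\phi_{\theta'}(A)$ is a martingale sum of terms $\pm\phi_{\theta'}(n)$ with fair signs. Each magnitude is determined before its sign, and the squares sum to at most $2\delta\delta'$. The exponential martingale inequality bounds the probability that the sum exceeds $\eta^2\delta$ by $\exp(-\eta^4\Lambda/4)$.

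By (2), $\eta^4\Lambda\ge\max\{\sqrt c\,J\ln\Lambda,\ c\sigma\}$. For large $c$, a union bound over $\Theta$ therefore has failure probability at most $\eta$. Combine this with (6) and $\phi_{\theta'}\le\phi_\theta$. ∎

**Lemma 5.** *Conditional on the reference run before a round, the members of $P$ that the real policy skips have expected total weight at most $17T\eta\delta$.*

*Proof.* The event that Lemma 4 fails for some period contributes at most $2T\eta\delta$. Suppose it holds for all periods.

Fix $t$ and take $\theta=\eta\delta/a^t$, letting $\theta\to\infty$ if $a^t=0$. Then $\phi_\theta(A)\le\eta\delta$, so
$$\phi_\theta(P)\le2\eta\delta(1+2\eta)\le3\eta\delta.$$
A VO that fails (a) in period $t$ has $\phi_\theta(n)=w_n$. Test (a) therefore removes weight at most $3T\eta\delta$. Test (b) removes expected weight at most $10\eta\delta$.

Let $R\subseteq P$ be the set that passes (a). If $a^t=0$, its members have no load in period $t$. Otherwise they satisfy $\phi_\theta(n)=\theta X_n^t$, and so
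$$X^t(R)\le2(1+2\eta)a^t,\qquad X_n^t\le\frac{a^t}{\eta\Lambda}\le\eta a^t\quad(n\in R).$$

Condition on the entire reference run, which reads none of the real coins of $R$. Let $Z^t$ be the period-$t$ load of the members of $R$ that pass (b) and have real heads. Its mean is at most $(1-3\eta)a^t$, and its variance is at most $(a^t)^2/(\eta\Lambda)$. Chebyshev's inequality gives
$$\Pr[Z^t>(1-2\eta)a^t]\le\frac1{\eta^3\Lambda}\le\eta.$$
If this event occurs for no $t$, test (c) never rejects a member of $R$, whatever the order of arrival. Test (c) thus contributes at most $2T\eta\delta$. Adding the four contributions proves the lemma. ∎

**Lemma 6.** *For every completion rule and every random vector $\hat x$ with $X(S')\le\hat x\le X(S)$,*
$$\mathbb E[G(\hat x)+q(S')]\ge U^*-5\gamma.$$

*Proof for $T\ne2$.* Consider a VO $n$ that the reference run tries as medium or light. That decision and the value $v_n$ are determined before its imaginary coin is read. Given the imaginary coins and the reference run, its real coin is fair and is independent of the real policy's decision to try it. Therefore
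$$\mathbb E\sum_p\big(v^p(A_p)-v^p(A'_p)\big)=\tfrac12\,\mathbb E\sum_{n\text{ skipped}}v_n\le2\,\mathbb E\sum_{n\text{ skipped}}w_n.\tag{7}$$
Here the sums range over the medium and light tries of the reference run that the real policy skips.

The medium tries have expected weight at most $\gamma/2$. By (4) and Lemma 5, the skipped light tries have expected weight at most $51MT\eta=\gamma/2$. So (7) is at most $2\gamma$. Lemma 3 and $\mathbb E\Psi(S)\ge U^*-\gamma$ give the lower bound $U^*-4\gamma$. ∎

## Appendix D: Proof of Lemma 6 for Two Periods

The ratio $\rho$ was used only in Lemma 4, for light VOs that are not dense. For $T=2$, we replace all but a bounded total weight of these VOs by better ones.

**Classes.** Fix a stage $p$ and a light VO that is not dense. If $v_n\le0$, the real policy does not imitate its try, which contributes a nonpositive term to the middle expression in (7).

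Otherwise let $z_n=\max_tX_n^t/u_t$, attained at period $t$. Then
$$0<z_n\le\delta',\qquad0<v_n<12z_n,\qquad w_n<6z_n.$$
Assign the VO to the *class* $(p,t,k)$, where $k=\lfloor v_n/(\eta z_n)\rfloor$. There are at most $C=2(m+1)^2\lceil12/\eta\rceil$ classes. Within a class, we call $z_n$ the *mass* of $n$.

Set $L=\lceil100dMC^2/\gamma\rceil$. Sort each class by increasing $X_n^{3-t}/X_n^t$. From its beginning, cut off up to $L$ consecutive *bundles*, each of mass between $4M$ and $4M+1$.

If $L$ bundles are completed, call the later members *replaceable*, and choose one bundle uniformly at random as the *reserve* of the class. These choices are independent of each other and of all coins. Any given VO is reserved with probability at most $C/L$.

In each stage, call the dense VOs and the class members that are not replaceable *ordinary*. Their total weight is at most $2+30CML$.

**Changes to the construction.** We draw the reserves together with the imaginary coins and make three changes.

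*First*, the base policy stops just before any heavy try of a reserved VO. The unmodified run is independent of the reserves, so this loses at most $dC/L$ in expectation. No reserved VO is now a key VO.

*Second*, in each round, $P$ consists only of the ordinary VOs tried. In Lemma 4, we take $D$ to be all ordinary VOs of the stage and omit the geometric progressions. Then $\ln|\Theta|=O(J\ln\Lambda)$, so Lemmas 4 and 5 hold with $\sigma=1$.

The real policy also declines to imitate tries of reserved members of $P$. This does not affect the bound for test (c). By Lemma 2 and independence, these tries have expected weight at most $2MC/L$, which adds at most $4MC/L$ to (7).

*Third*, tries of replaceable VOs are imitated through the reserves. For a class $j=(p,t,k)$, let $E_j$ be the set of its replaceable members that join the reference run from stage $p$. Let $z_j$ be their mass. Lemma 2 gives $\sum_jz_j\le M$.

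Consider a VO that belongs to the reserve of $j$ and to no other reserve. It comes up after all key VOs, so $z_j$ is known by then. The real policy tries it if the mass that has joined from this reserve would remain at most $(1-\eta)z_j$. Let $E'_j$ be the set that joins in this way, with mass $z'_j$, and include it in $A'_p$.

In period $t$, mass is proportional to load. The sorting ensures that $E'_j$ has no more load per unit mass than $E_j$ in the other period. Hence $X(E'_j)\le(1-\eta)X(E_j)$, and (5) still holds.

**The loss from replacement.** The part of a reserve shared with other reserves has expected mass at most $5MC/L$. It exceeds $M$ with probability at most $5C/L$.

Otherwise the unshared part has mass $Y\ge3M$. By Chebyshev's inequality, its members with real heads have mass below $M$ with probability at most $9\delta'/Y\le3\delta'/M$.

Outside these two events, the available mass is at least $z_j$, so the greedy rule ends with $z'_j\ge(1-\eta)z_j-\delta'$. Since $z_j\le M$ always,
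$$\mathbb E[z_j-z'_j]\le\eta\,\mathbb Ez_j+4\delta'+5MC/L.$$
By the definition of the class,
$$v^p(E_j)-v^p(E'_j)\le(k+1)\eta z_j-k\eta z'_j\le\eta z_j+12(z_j-z'_j).$$

We apply (7) to the tries that are not replaceable, and the last two inequalities to the others. The three changes add at most
$$\frac{dC}L+\frac{4MC}L+\frac{60MC^2}L+13\eta M+48C\delta'$$
to the loss of $4\gamma$ in Appendix C. The first three terms total at most $0.65\gamma$, and the fourth is at most $0.07\gamma$. The last is at most $\gamma/4$ for large $c$, because $\delta'\le1/\Lambda$ and $C/\gamma=O(\eta^{-4})$. The total loss is at most $5\gamma$. ∎

## Appendix E: Proof of Theorem 1

Complete each key list to a sequence with the smallest payoff among those that begin with it. Apply Lemma 6 with $\hat x=X(S')$, which gives $\mathbb E\Psi(S')\ge U^*-5\gamma$.

Once the imaginary coins and the reserves are fixed, the real policy is a randomized policy for one fixed sequence. By Proposition 1(1) and averaging, some key list $\tilde\kappa$ has the property that every sequence beginning with it has payoff at least
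$$U^*-5\gamma\ge(1-\varepsilon)U^*.$$

Let $\kappa$ be the sublist of type 2 VOs in $\tilde\kappa$, and let $l$ be any sequence of the form in the theorem. Form $\tilde l$ by writing $\tilde\kappa$ first and then the other VOs in the order of $l$. The type 2 VOs have the same relative order in $l$ and $\tilde l$.

Move the type 1 VOs of $\tilde l$ to the front one at a time, starting with the one that is last in $l$. Then move the type 3 VOs to their positions in $l$. By (P1) and (P2), $U^l\ge U^{\tilde l}\ge(1-\varepsilon)U^*$. ∎

## Appendix F: Proof of Theorem 2

Let $B$ be the set that joins during the candidate's list. The score is the optimal expected value of a *recorded reward*. This reward consists of $\Psi(B)$ plus $\Delta_n(X(B)+y)$ for each later VO that joins, where $y$ is the rounded load of the previous such VOs.

Rounding only increases $y$, and $\Delta_n$ is nonincreasing. The recorded reward therefore never exceeds the welfare, and the score is at most $U^l$.

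For the lower bound, run the real policy with completion in index order. Let $\hat x=X(B)+y$ at the end. Each rounding multiplies a coordinate by at most $1+\eta/N$, and $(1+\eta/N)^N\le1/(1-\eta)$. Every VO that joins after the list belongs to some $A'_p$. Thus (5) gives $X(S')\le\hat x\le X(S)$.

We have $\Delta_n(x)=G(x+X_n)-G(x)+q_n$. By telescoping, the recorded reward equals $G(\hat x)+q(S')$ minus the changes in $G$ caused by rounding. By (3) and the concavity of $h_t$, each change is at most $4T\eta/N$. Their sum is at most $4T\eta\le\gamma$.

By Lemma 6 and averaging, some candidate has score at least $U^*-6\gamma\ge(1-\varepsilon)U^*$.

There are at most $(N+1)^K$ lists and at most $2^K$ sets $B$ for each. A nonzero coordinate of a reachable $y$ lies in $[X_n^t,2NX_n^t]$ for some $n$. It therefore takes $O(N^2\log(2N)/\eta)$ values, which gives the stated operation count. ∎

## Appendix G: Proof of Theorem 3

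We first embed knapsack instances in the model. Given nonnegative integer sizes $X_n$, integer capacities $b^t$, and profits $\omega_n\ge0$, set $\Gamma=1+\sum_n\omega_n$ and
$$f_t(x)=x+\Gamma\min\{x,b^t\},\qquad Q_n=\omega_n-(1+\Gamma)\sum_tX_n^t.$$
Then
$$\Psi(S)=\omega(S)-\Gamma\sum_t(X^t(S)-b^t)^+.$$
Feasible sets earn their profit, and infeasible sets have negative welfare. By Proposition 1(2), we may restrict attention to policies that keep the set feasible. A VO with nonzero size that fits by itself is of type 2. Unit sizes and unit capacity give Example 1.

**The instance.** Take a complete 4-ary tree of depth $k$, with leaves $1,\dots,L$ from left to right, where $L=4^k$. Each node other than the root is a VO with profit $1/k$. Each leaf also has four *container* VOs with profit 1. Thus $N=\Theta(4^k)$.

A set should be feasible in exactly two cases: it has at most $k$ nodes and no container, or it has one container and only nodes on the path to that container's leaf.

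For part 1, let $b=3N^{L+1}$ and use capacities $(b,b,k)$. A node whose descendant leaves form the interval $[i_1,i_2]$ has size $(N^{i_1},N^{L+1-i_2},1)$. A container at leaf $i$ has size
$$(b-N^{i+1}+1,\ b-N^{L+2-i}+1,\ 0).$$
Two containers never fit together. A node fits with this container only if $i_1\le i\le i_2$, and all $k$ such nodes fit with it together. Any $k$ nodes fit without a container. Finally, $\rho\le b$.

For part 2, keep the third period. Replace the first two by one period of capacity 1 for each incompatible pair involving a container. The two members of the pair have size 1 in that period, and all others have size 0. Then $\rho=1$ and $T\le N^2$.

In both versions, all VOs are of type 2.

**A good sequence.** Order the nodes by level and put the containers last. Starting at the root, try the children of the current node until one joins. Move to that child, or to any child if none joins. At the leaf, try its containers in the same way. Each step succeeds with probability $15/16$, so $U^*\ge15/8$.

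**A bad completion.** Follow any list of length $r$ by the remaining containers and then the remaining nodes. Without a container, the reward is at most 1. With a container, the leaf is determined before any unlisted node is tried, so each unlisted node on its path has heads with probability $1/2$.

Writing $\zeta_n\in\{0,1\}$ for the coins, we obtain
$$U^l\le\frac32+\frac1k\,\mathbb E\max_I\sum_{n\in I}\Big(\zeta_n-\frac12\Big).$$
Here $I$ ranges over the empty set and the sets of listed nodes on a root-to-leaf path. A nonempty such set is determined by its deepest member, so there are at most $r+1$ choices.

Each sum is sub-Gaussian with variance proxy $k/4$. The standard maximal inequality gives
$$U^l\le\frac32+\sqrt{\frac{\ln(r+1)}{2k}}.$$
A payoff of at least $\frac9{10}\cdot\frac{15}8$ therefore requires $\ln(r+1)\ge9k/128$. Hence $r=N^{\Omega(1)}$. ∎

## Appendix H: Proof of Theorem 4

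We reduce from the following problem: given nonempty subsets of a finite universe and an integer $k$, do exactly $k$ of them partition the universe? It contains Exact Cover by 3-Sets, which is NP-hard [15]. It also contains Perfect Code, which is W[1]-hard with parameter $k$ [16]. We may assume that $k$ is at most the number of subsets.

Encode subset $i$ by the integer $a_i$ whose base-$(k+1)$ digits form its indicator vector. Encode the universe by $A$ in the same way. No carries occur in a sum of $k$ such numbers. Thus $k$ of them, with repetition allowed, sum to $A$ exactly in a yes-instance.

**Knapsack items.** We define one item for each subset, together with a target $\theta$.

- For $T=1$, item $i$ has size and profit $(k+1)A+a_i$. The capacity is $\theta=k(k+1)A+A$.
- For $T=2$, item $i$ has size $(A+a_i,\,2A-a_i)$ and profit 1. The capacities are $(kA+A,\,2kA-A)$, and $\theta=k$.

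In both cases, at most $k$ items fit. Profit $\theta$ is attained exactly by $k$ items whose $a_i$ sum to $A$. The best profit $\mu$, with repetition allowed, is therefore $\theta$ in a yes-instance and at most $\theta-1$ otherwise.

Create $kr$ VOs for each item, where $r=\lceil\log_2(16\theta)\rceil$. Assign $r$ copies to each member of an optimal multiset, and try them until one joins. In any order, this earns at least $\mu(1-2^{-r})\ge\mu-1/16$.

**Two test VOs.** Double all sizes and capacities, and then add 1 to each capacity. The feasible sets of items are unchanged. Add a VO $y$ with size 1 in each period and profit $2\theta$. Add a VO $z$ whose size equals the capacity vector and whose profit is $3\theta-1/2$.

VO $y$ fits with every feasible set of items, while $z$ fits with nothing. The best total profit is $\alpha_y=2\theta+\mu$ if $y$ joins, $\alpha_z=3\theta-1/2$ if $z$ joins, and $\mu$ if neither joins.

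Replace the rewards by these upper bounds. The other VOs' coins then act only as private randomness in a game with two VOs. Since $(\alpha_z+\mu)/2\le\alpha_y$ and $(\alpha_y+\mu)/2\le\alpha_z$, it is optimal in that game to try the first VO and, if it fails, the second. Hence
$$U^l\le\begin{cases}\alpha_y/2+\alpha_z/4+\mu/4&\text{if }y\text{ precedes }z,\\ \alpha_z/2+\alpha_y/4+\mu/4&\text{if }z\text{ precedes }y.\end{cases}$$
Each bound is attained to within $1/16$ by placing the two test VOs first.

The first bound minus the second equals $(\mu-\theta+1/2)/4$. This is $1/8$ in a yes-instance and at most $-1/8$ otherwise. Thus, in every sequence with payoff above $U^*-1/16$, VO $y$ precedes $z$ exactly when the answer is yes.

The construction has polynomial size, which proves part 1. For $T=2$, we have $U^*\le3k$, so any $(1-\varepsilon)$-optimal sequence with $\varepsilon=1/(50k)$ reveals the answer. This proves both claims of part 2. ∎
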